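# On the number of values of continuous set-valued decoders and their accuracy bounds for ill-posed inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest worst-case error $c_{\mathrm{opt}}$ of a decoder for an ill-posed inverse problem lies between $\kappa/2$ and $\kappa$, where $\kappa$ is the kernel size. Allowing set-valued decoders does not lower this error. We show that the situation changes when decoders must be continuous. For $m$ real measurements and signals in a geodesic metric space, continuous decoders with at most $2\lfloor m/2\rfloor+1$ values achieve every error bound above $c_{\mathrm{opt}}+\kappa/2$. Both quantities are sharp. The error bound cannot be improved, for any admissible pair $(c_{\mathrm{opt}},\kappa)$, even with infinitely many values. With one value fewer, and $m\ge 2$, there is no bound in terms of the kernel size, already for denoising. We also give Lipschitz versions of the upper bound. The proofs rest on determining the least $k$ for which a simplex maps continuously, respecting faces, to sets of at most $k$ points of its 1-skeleton.

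## 1. Introduction

Many reconstruction tasks in imaging and signal processing take the following form:

$$\text{from } y=F(x,e), \text{ where } x\in\mathcal M_1 \text{ and } e\in\mathcal E \text{ are unknown, estimate } x. \tag{1.1}$$

The model class $\mathcal M_1$ lies in a metric space $\mathcal X$, the set $\mathcal E$ contains the possible noise, and $F$ is the forward map. Gottschling, Campodonico, Antun and Hansen [13] study (1.1) for decoders that return a set of reconstructions. They bound the best worst-case error $c_{\mathrm{opt}}$ by

$$\kappa/2\le c_{\mathrm{opt}}\le\kappa, \tag{1.2}$$

where the kernel size $\kappa$ is the largest distance between two signals that can produce the same measurement.

In this framework a set is judged by its worst element, so every selector of a decoder is at least as accurate as the decoder itself. Nothing seems to be gained by returning more than one point. However, neural networks and other stable methods are continuous, and a continuous set-valued map need not have a continuous selector. This suggests the following question.

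> *If a decoder must depend continuously on the measurement, how many reconstructions must it be allowed to return before the kernel size controls its error?*

Our contributions are as follows, where
$$\nu(m):=2\lfloor m/2\rfloor+1 .$$

(I) *For $m$ real measurements the answer is exactly $\nu(m)$.* Thus $1,3,3,5,5,7,\dots$ values are required for $m=1,2,3,4,5,6,\dots$. This many values suffice in every geodesic space, whatever its dimension or curvature. With fewer, the error can be arbitrarily large while $\kappa\le\pi$.

(II) *With $\nu(m)$ values, continuity costs at most half the kernel size.* The bound $c_{\mathrm{opt}}+\kappa/2$ is sharp for every pair $(c_{\mathrm{opt}},\kappa)$ permitted by (1.2). In particular, the sharp analogue of (1.2) has the constants $1/2$ and $3/2$.

(III) *The decoders can be taken Lipschitz at any prescribed scale.* With $\nu(m)$ values the constant in the estimate depends only on $m$. If the number of values is unrestricted, an explicit formula gives an absolute constant.

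**Remark 1.1.** These phenomena are absent in normed spaces, where one can average (Example 1). They concern the metric setting of [13]. This setting includes decoders that must return elements of a non-convex model class, and signals defined only up to a symmetry.

## 2. Preliminaries

### 2.1. The forward map and the model class

**Assumption 1.** The metric space $(\mathcal X,d)$ has the Heine–Borel property and is geodesic: any $x,x'$ are joined by a path of length $d(x,x')$.

**Assumption 2.** The set $\mathcal M_1\subset\mathcal X$ and the metric space $\mathcal E$ are non-empty and compact. The map $F\colon\mathcal M_1\times\mathcal E\to\mathcal Y$ into the metric space $(\mathcal Y,d_{\mathcal Y})$ is continuous.

Write $\mathcal M_2=F(\mathcal M_1\times\mathcal E)$. For $y\in\mathcal M_2$ and $A\subset\mathcal M_2$, the *feasible sets* are
$$F_y=\{x\in\mathcal M_1: F(x,e)=y\text{ for some }e\in\mathcal E\},\qquad F_A=\bigcup_{y\in A}F_y .$$
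For a non-empty bounded set $S\subset \mathcal X$, let $\operatorname{rad}S=\min_{z\in\mathcal X}\sup_{x\in S}d(x,z)$. The minimum exists by the Heine–Borel property, and a minimiser is called a *centre* of $S$.

By $\dim$ we mean covering dimension. If $\dim\mathcal M_2\le m$, then $\mathcal M_2$ has finite open covers by arbitrarily small sets in which no point belongs to more than $m+1$ members. Every $\mathcal M_2\subset\mathbb R^m$ has $\dim\mathcal M_2\le m$.

### 2.2. Set-valued reconstruction maps

For a metric space $X$, let $\exp_kX$ be the space of non-empty subsets with at most $k$ points. Let $\exp_\infty X$ be the space of non-empty compact subsets. Both carry the Hausdorff distance $d^H$.

A *decoder* $\varphi$ assigns a non-empty subset of $\mathcal X$ to each $y\in\mathcal M_2$. Its worst-case error is
$$\operatorname{Err}(\varphi)=\sup\{d(x,z): y\in\mathcal M_2,\ x\in F_y,\ z\in\varphi(y)\}.$$
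The kernel size and the optimality constant with worst-case noise are [13, §3.1]
$$\kappa=\sup_{y}\operatorname{diam}F_y,\qquad c_{\mathrm{opt}}=\inf_\varphi\operatorname{Err}(\varphi)=\sup_y\operatorname{rad}F_y .$$

## 3. Main results

We state the accuracy bounds in §3.1, their Lipschitz form in §3.2, and the underlying topological result in §3.3. Examples follow in §4, and the proofs are collected in §7.

### 3.1. Worst-case optimality bounds for continuous decoders

**Definition 3.1 (Continuous optimality constants).** For $k\in\{1,2,\dots,\infty\}$, let
$$c_k=\inf\{\operatorname{Err}(\varphi):\ \varphi\colon\mathcal M_2\to\exp_k\mathcal X\text{ is continuous}\}.$$

Clearly $c_1\ge c_2\ge\dots\ge c_\infty\ge c_{\mathrm{opt}}$.

**Theorem 3.2 (Optimality bounds for continuous decoders).** *For inverse problems satisfying Assumptions 1 and 2, the following holds.*

*(i) If $\dim\mathcal M_2\le m$ and $k\ge\nu(m)$, then*
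$$c_{\mathrm{opt}}\le c_k\le c_{\mathrm{opt}}+\kappa/2 . \tag{3.1}$$
*For $k=\infty$ this holds with no condition on the dimension.*

*(ii) Whenever $0<b/2\le a\le b$, there is a problem with $\dim\mathcal M_2=1$, $c_{\mathrm{opt}}=a$ and $\kappa=b$ such that $c_k=a+b/2$ for every $k\le\infty$.*

*(iii) For every $m\ge2$ and $R>1$, there is a problem with $\mathcal M_2\subset\mathbb R^m$ and $\kappa\le\pi$ such that $c_k\ge R$ for every $k<\nu(m)$.*

Combining (3.1) with (1.2) gives
$$\kappa/2\le c_k\le\min\{2c_{\mathrm{opt}},\,3\kappa/2\}.$$
By (ii), neither $2$ nor $3/2$ can be lowered.

**Remark 3.3 (Ensembles).** An ensemble $\varphi(y)=\{f_1(y),\dots,f_k(y)\}$ of continuous single-valued decoders has error at least $c_1$. In the problems of (iii), ensembles of any size therefore have error at least $R$, whereas $c_{\nu(m)}\le3\pi/2$. The improvement comes from decoders that have no continuous selector.

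### 3.2. Lipschitz bounds

A quantitative estimate must take into account signals whose measurements are close but not equal.

**Definition 3.4 (Kernel size and radius at scale $\delta$).** For $\delta>0$, let
$$\kappa_\delta=\sup_A\operatorname{diam}F_A,\qquad r_\delta=\sup_A\operatorname{rad}F_A,$$
where $A$ ranges over the non-empty subsets of $\mathcal M_2$ of diameter at most $\delta$.

We have $\kappa_\delta/2\le r_\delta\le\kappa_\delta$. Moreover, $\kappa_\delta\to\kappa$ and $r_\delta\to c_{\mathrm{opt}}$ as $\delta\to0$ (Lemma 7.3).

**Theorem 3.5 (Lipschitz decoders).** *Let Assumptions 1 and 2 hold and let $\delta>0$. There is a decoder $\varphi$ with $\operatorname{Err}(\varphi)\le r_\delta+\kappa_\delta/2$ and*
$$d^H(\varphi(y),\varphi(y'))\le C\,\frac{r_\delta}{\delta}\,d_{\mathcal Y}(y,y')\qquad\text{whenever }d_{\mathcal Y}(y,y')\le\delta, \tag{3.2}$$
*in each of the following forms.*

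*(i) For arbitrary $\mathcal Y$, the sets $\varphi(y)$ are finite and $C=48$.*

*(ii) For Euclidean $\mathcal Y=\mathbb R^m$, the sets $\varphi(y)$ have at most $\nu(m)$ points and $C$ depends only on $m$.*

### 3.3. A set-valued substitute for convex combinations

In a geodesic space one can interpolate between two points, but in general not between three. We therefore replace a point of a simplex by a finite set of points on its edges.

Let $\Delta^N$ be the standard simplex with the $\ell^1$ metric. For a simplex $\sigma$, let $\Gamma_\sigma$ be its 1-skeleton, with the path metric in which edges have length one.

**Theorem 3.6.**

*(i) For every $N$ there is a Lipschitz map $\rho\colon\Delta^N\to\exp_{\nu(N)}\Gamma_{\Delta^N}$ that maps each face $\sigma$ into $\exp_{\nu(\dim\sigma)}\Gamma_\sigma$.*

*(ii) If $m\ge2$ and $k<\nu(m)$, then no continuous map $\Delta^m\to\exp_k\Gamma_{\Delta^m}$ maps each face $\sigma$ into $\exp_k\Gamma_\sigma$.*

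## 4. Examples

Examples 2 and 3 establish parts (ii) and (iii) of Theorem 3.2. Examples 1 and 4 describe situations in which continuity costs nothing.

### Example 1: Normed spaces

Let $\mathcal X$ be a finite-dimensional normed space. Cover $\mathcal M_2$ by finitely many non-empty open sets $U_i$ of diameter at most $\delta$. Choose a subordinate partition of unity $(\eta_i)$ and centres $z_i$ of $F_{U_i}$. Since balls are convex, $y\mapsto\sum_i\eta_i(y)z_i$ has error at most $r_\delta$. Hence $c_1=c_{\mathrm{opt}}$. This is the classical approximate selection argument, as in [2].

### Example 2: Continuity can cost half the kernel size

Let $0<b/2\le a\le b$. Let $\mathcal X=\mathcal M_1$ be a circle of length $2a+b$ with its arc-length metric, and let $\mathcal E=\{0\}$. Choose a set $P$ of three points dividing the circle into closed arcs $I_0,I_1,I_2$ of lengths $a,a,b$. With $\omega$ a primitive cube root of unity, define
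$$F(x,0)=\operatorname{dist}(x,P)\,\omega^i\in\mathbb C\qquad\text{for }x\in I_i .$$
This is the familiar folding of a triangle onto a tripod, so $\dim\mathcal M_2=1$.

**Proposition 4.1.** *For this problem $c_{\mathrm{opt}}=a$, $\kappa=b$, and $c_k=a+b/2$ for every $k\le\infty$.*

### Example 3: Denoising with amplitude constraints

We wish to recover $j$ complex numbers with moduli in $[1,R]$, each perturbed by noise of modulus at most one. The reconstructions must satisfy the same amplitude constraint.

Let $\Omega=\{z\in\mathbb C:1\le|z|\le R\}$, with its intrinsic metric $d_\Omega$. Replacing a chord of the unit circle by the shorter arc shows that
$$|z-z'|\le d_\Omega(z,z')\le\tfrac\pi2|z-z'| . \tag{4.1}$$
Let $\mathcal X=\mathcal M_1=\Omega^j$ with the metric $\max_i d_\Omega(x_i,x_i')$. This is a compact geodesic space. Let $\mathbb D$ be the closed unit disc, let $\mathcal E=\mathbb D^j$, and let $F(x,e)=x+e\in\mathbb C^j$.

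**Proposition 4.2.** *For this problem $\kappa\le\pi$ and $c_{2j}\ge R$.*

By Theorem 3.2(i), one further value gives $c_{2j+1}\le3\pi/2$. Taking $j=\lfloor m/2\rfloor$ and regarding $\mathbb C^j$ as a subspace of $\mathbb R^m$ yields Theorem 3.2(iii).

### Example 4: Average errors

Let $\mu$ be a non-zero finite Borel measure on $\mathcal M_1\times\mathcal E$. The average error of order $p$ of a decoder $\varphi$ is the $L^p(\mu)$ norm of $(x,e)\mapsto d^H(\{x\},\varphi(F(x,e)))$, provided this function is Borel. Its infimum over decoders is denoted by $c^{\mathrm a}_{\mathrm{opt}}$ in [13, §3.2].

**Proposition 4.3.** *Under Assumptions 1 and 2, and for $1\le p<\infty$, the infimum of the average error over continuous single-valued decoders equals $c^{\mathrm a}_{\mathrm{opt}}$.*

In Example 3, a continuous decoder can thus be nearly optimal on average while making an error of size at least $R$ on some input.

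## 5. Relation to previous work

To our knowledge, neither the threshold $\nu(m)$ nor the bound (3.1) has appeared before. The closest results, and the ideas we borrow, are the following.

**Accuracy bounds and stability:** Bounds of the form (1.2) go back to optimal recovery [18]. The formulation used here is that of [13], which proves measurability of the optimal average-case maps and leaves conditions for continuous selectors or approximations open. Upper hemicontinuous optimal maps for finite data sets, and a trade-off between accuracy and Lipschitz constants, are obtained in [14]. Upper hemicontinuity allows jumps and is weaker than the continuity required here. Lipschitz single-valued decoders in normed spaces are studied in [3].

**Approximate selections:** An upper semicontinuous map has continuous single-valued approximations if its values are convex [2]. On an $m$-dimensional compact domain it suffices that they have the $UV^{m-1}$ property, a form of $(m-1)$-connectedness; see [1]. We make no connectivity assumption on the feasible sets.

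**Finite subset spaces:** The device of mapping a complex into the finite subsets of its 1-skeleton comes from Curtis and Nguyen To Nhu [5]. Their construction uses exponentially many points in the dimension. Tuffley [19] proved that $\exp_k$ of a connected graph is $(k-2)$-connected, which readily gives a continuous map as in Theorem 3.6(i) with $m+1$ points on $m$-dimensional faces. We use his cell structure and chain computations. What we add is a coherent choice of extensions in even dimensions, which saves one point in every odd dimension, together with the matching lower bound. See [11] for a comparison of notions of at-most-$k$-valued maps. Kovalev [17] proves Lipschitz extension theorems for $\exp_kX$ when $X$ is an absolute Lipschitz retract, a hypothesis that excludes Examples 2 and 3.

**Topological obstructions:** Obstructions to continuity are known for auto-encoders [6] and for canonicalisations and frames [7]. Crabb [4] relates the Euler class to sections with exactly $n$ values. The vanishing of a power of the Euler class in §7.6 is the standard dimension argument behind the Fadell–Rabinowitz index [8].

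## 6. Discussion and Outlook

Some connectedness of $\mathcal X$ is necessary for (3.1). Take $\mathcal X=\mathbb Z$, $\mathcal M_1=\{0,\dots,n\}$, $\mathcal E=[-\frac12,\frac12]$ and $F(x,e)=x+e$. Then $\kappa=1$, but every continuous decoder is constant, so $c_\infty\ge n/2$.

Our results have some limitations. We do not claim that the infimum defining $c_k$ is attained. The threshold $\nu(m)$ is a worst case over all problems, and a particular problem may need fewer values. The map $\rho$ is obtained by obstruction theory, so we have no estimate for the constant in Theorem 3.5(ii). It would be interesting to know how many values are needed for a Lipschitz constant independent of $m$.

## 7. Proofs

We use standard facts from algebraic topology [15] and dimension theory [16], as well as the results of Tuffley stated in Theorem 7.1.

### 7.1. Preliminaries on finite subset spaces of graphs

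Let $\Gamma$ be a finite connected graph, possibly with loops and multiple edges. Then $\exp_k\Gamma$ is a finite CW complex of dimension at most $k$ [19, §2]. An open cell consists of the sets that contain a prescribed set of vertices, no other vertices, and a prescribed number of points in the interior of each edge. Its dimension is the total number of interior points. The spaces $\exp_l\Gamma'$, for $l\le k$ and subgraphs $\Gamma'$, are subcomplexes.

We use integral cellular chains. Let $W_n(\Gamma)$ be the group of $n$-chains of $\exp_n\Gamma$, and put $W_0=0$. It is spanned by the $n$-cells whose sets contain no vertex. For a vertex $v$, the cellular map $A\mapsto A\cup\{v\}$ induces a chain map, written $w\mapsto v\cdot w$.

A map of graphs $f\colon\Gamma\to\Gamma'$ taking vertices to vertices induces cellular maps $A\mapsto f(A)$. The resulting chain maps satisfy
$$f_\#W_n(\Gamma)\subset W_n(\Gamma'),\qquad f_\#(v\cdot w)=f(v)\cdot f_\#w. \tag{7.1}$$
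Homotopic maps of graphs induce homotopic maps on each $\exp_k$.

**Theorem 7.1 (Tuffley [19, §2.1, Lemma 1, §§2.3–2.4]).**

*(i) The space $\exp_k\Gamma$ is $(k-2)$-connected.*

*(ii) If $\Gamma$ has a single vertex $v$, there is an exact sequence*
$$\cdots\xrightarrow{D}W_3\xrightarrow{D}W_2\xrightarrow{D}W_1\xrightarrow{D}0$$
*such that, for $w\in W_n$ and $n\geq 1$,*
$$\partial w=2\,v\cdot Dw-Dw,\qquad\partial(v\cdot w)=v\cdot Dw. \tag{7.2}$$

Call an $n$-chain of $\exp_{n+1}\Gamma$ *balanced* if it is a sum of chains $w-2\,v\cdot w$, with $w\in W_n(\Gamma)$ and $v$ a vertex. The vertex may vary from term to term. By (7.1), the maps $f_\#$ preserve balanced chains. In particular, a balanced chain for a subgraph is balanced for $\Gamma$.

**Lemma 7.2.** *Let $n\ge2$.*

*(a) Every cycle $c\in W_{n-1}(\Gamma)$ is the boundary of a balanced $n$-chain.*

*(b) Every balanced $n$-cycle is null-homologous in $\exp_{n+1}\Gamma$.*

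*Proof.* Suppose first that $\Gamma$ has a single vertex $v$. By (7.2),
$$\partial(w-2\,v\cdot w)=-Dw. \tag{7.3}$$

For (a), the chains $v\cdot Dc$ and $Dc$ involve different cells, so $\partial c=0$ implies $Dc=0$. By exactness, $c=-Dw$ for some $w\in W_n$. Then (7.3) gives $c=\partial(w-2\,v\cdot w)$.

For (b), a balanced cycle has the form $w-2\,v\cdot w$, and $Dw=0$ by (7.3). Write $w=-Du$ with $u\in W_{n+1}$. Then $u$ is a chain of $\exp_{n+1}\Gamma$, and $\partial u=w-2\,v\cdot w$ by (7.2).

In general, let $q\colon\Gamma\to\Gamma'$ collapse a spanning tree, and let $g$ be a homotopy inverse taking the vertex to a vertex.

For (a), write $q_\#c=\partial\beta$ with $\beta$ balanced. The cycles $g_\#q_\#c$ and $c$ are homologous in $\exp_{n-1}\Gamma$. This complex has no $n$-cells, so they are equal. Hence $c=\partial g_\#\beta$, and $g_\#\beta$ is balanced.

For (b), the map $q_\#$ takes a balanced cycle to a balanced cycle, which is a boundary by the first case. Since $q$ induces an isomorphism on $H_n(\exp_{n+1}\,\cdot\,)$, the original cycle is a boundary. ∎

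### 7.2. Proof of Theorem 3.6(i)

We first construct a continuous map $\rho_0$ by induction over the skeleta of $\Delta^N$. We require that $\rho_0$ be cellular and that, for each face $\sigma$:

(a) $\rho_0$ maps $\sigma$ into $\exp_{\nu(\dim\sigma)}\Gamma_\sigma$;

(b) if $\dim\sigma$ is even and positive, then $(\rho_0)_\#\sigma$ is a balanced chain for $\Gamma_\sigma$.

On the 1-skeleton put $\rho_0(t)=\{t\}$. Now let $n\ge2$ be even, and suppose $\rho_0$ has been defined on the $(n-1)$-skeleton. Note that $\nu(n-1)=n-1$ and $\nu(n)=\nu(n+1)=n+1$.

*Faces of dimension $n$.* Let $\sigma$ be such a face, and let $Q$ be the $n$-skeleton of $\exp_{n+1}\Gamma_\sigma$. By (a), $\rho_0$ maps $\partial\sigma$ into $\exp_{n-1}\Gamma_\sigma$. Thus $c=(\rho_0)_\#\partial\sigma$ is a cycle in $W_{n-1}(\Gamma_\sigma)$. By Lemma 7.2(a), $c=\partial\beta$ for a balanced chain $\beta$.

By Theorem 7.1(i), $Q$ is $(n-1)$-connected. Hence $\rho_0|_{\partial\sigma}$ extends to a map $\sigma\to Q$. The cellular chain $\beta'$ of this extension satisfies $\partial\beta'=c$, so $\beta-\beta'$ is an $n$-cycle of $Q$.

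The group of $n$-cycles of $Q$ is $H_n(Q)$, and the Hurewicz map $\pi_n(Q)\to H_n(Q)$ is an isomorphism. Modify the extension in the interior of $\sigma$ by adding a sphere representing $\beta-\beta'$. The new extension has chain $\beta$, so it satisfies (a) and (b).

*Faces of dimension $n+1$.* Let $\tau$ be such a face. Then $\rho_0$ maps the $n$-sphere $\partial\tau$ into $\exp_{n+1}\Gamma_\tau$. By (b), the cycle $(\rho_0)_\#\partial\tau$ is balanced. It is therefore null-homologous by Lemma 7.2(b).

Since $\exp_{n+1}\Gamma_\tau$ is $(n-1)$-connected, the Hurewicz theorem shows that $\rho_0|_{\partial\tau}$ is null-homotopic. It thus extends to a map $\tau\to\exp_{n+1}\Gamma_\tau$. This extension is cellular because the target has dimension $n+1$. This completes the induction.

*Passing to a Lipschitz map.* Let $\Gamma=\Gamma_{\Delta^N}$, and parametrise each edge linearly as $\epsilon\colon[0,1]\to\Gamma$. For a set $S$ of vertices and non-empty sets $E_1,\dots,E_l$ of edges (with $S\ne\emptyset$ if $l=0$), consider the Lipschitz map
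$$\{0\le t_1\le\dots\le t_l\le1\}\ni t\ \longmapsto\ S\cup\{\epsilon(t_i):1\le i\le l,\ \epsilon\in E_i\}. \tag{7.4}$$

Every non-empty finite subset of $\Gamma$ is the image of exactly one interior point of exactly one of these simplices. Indeed, the $t_i$ must be the distinct parameters of its non-vertex points. The restriction of (7.4) to a facet is a map of the same kind: either two consecutive $E_i$ are merged, or the endpoints arising from $E_1$ or $E_l$ are added to $S$.

The maps (7.4) with $|S|+\sum_i|E_i|\le\nu(N)$ therefore make $\exp_{\nu(N)}\Gamma$ a finite $\Delta$-complex. Each $\exp_k\Gamma_\sigma$ with $k\le \nu(N)$ is a subcomplex. After two barycentric subdivisions we obtain a simplicial complex.

Let $\rho$ be a simplicial approximation to $\rho_0$ on a subdivision of $\Delta^N$. The point $\rho(t)$ lies in every subcomplex containing $\rho_0(t)$, so (a) holds for $\rho$. On each simplex of the subdivision, $\rho$ is an affine map followed by a map (7.4). As $\Delta^N$ is convex, $\rho$ is Lipschitz. ∎

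### 7.3. Proof of Theorem 3.5

We begin with two lemmas that are also used for Theorem 3.2.

**Lemma 7.3.** *As $\delta\to0$, we have $\kappa_\delta\to\kappa$ and $r_\delta\to c_{\mathrm{opt}}$.*

*Proof.* Clearly $\kappa_\delta\ge\kappa$ and $r_\delta\ge c_{\mathrm{opt}}$. Let $A_n\subset\mathcal M_2$ be any non-empty sets with $\operatorname{diam}A_n\to0$. Along a subsequence they converge to a point $y$.

For each $\varepsilon>0$, the sets $F_{A_n}$ in this subsequence eventually lie within distance $\varepsilon$ of $F_y$. Otherwise, compactness and continuity would give $(x,e)$ with $F(x,e)=y$ and $\operatorname{dist}(x,F_y)\ge\varepsilon$, which is impossible. Hence eventually $\operatorname{diam}F_{A_n}\le\kappa+2\varepsilon$ and $\operatorname{rad}F_{A_n}\le c_{\mathrm{opt}}+\varepsilon$. As the sequence $(A_n)$ was arbitrary, the lemma follows. ∎

**Lemma 7.4.** *Let $(U_i)$ be a finite cover of $\mathcal M_2$ by non-empty sets of diameter at most $\delta$. There are points $z_i\in\mathcal X$ and, whenever $U_i\cap U_j\ne\emptyset$, paths $\gamma_{ij}\colon[0,1]\to\mathcal X$ from $z_i$ to $z_j$ with the following properties. Each $\gamma_{ij}$ is $2r_\delta$-Lipschitz, $\gamma_{ii}$ is constant, $\gamma_{ji}(t)=\gamma_{ij}(1-t)$, and*
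$$d(x,\gamma_{ij}(t))\le r_\delta+\kappa_\delta/2\qquad\text{for }x\in F_{U_i\cap U_j},\ t\in[0,1]. \tag{7.5}$$

*Proof.* Let $z_i$ be a centre of $F_{U_i}$. For $i\ne j$ choose $x_{ij}=x_{ji}\in F_{U_i\cap U_j}$. Let $\gamma_{ij}$ follow a geodesic from $z_i$ to $x_{ij}$ and then a geodesic from $x_{ij}$ to $z_j$, at constant speed. Let $\gamma_{ji}$ be its reverse. The length is at most $2r_\delta$.

Let $x\in F_{U_i\cap U_j}$ and let $z$ lie on the first geodesic. Adding the triangle inequalities through $z_i$ and through $x_{ij}$ gives
$$2d(x,z)\le d(x,z_i)+d(z_i,x_{ij})+d(x_{ij},x)\le2r_\delta+\kappa_\delta .$$
The second geodesic is treated in the same way. The case $i=j$ is immediate. ∎

Let $K$ be the nerve of the cover. The paths $\gamma_{ij}$ define a continuous map $\gamma$ from the 1-skeleton of $K$ to $\mathcal X$.

*Proof of Theorem 3.5.* If $\operatorname{Err}(\varphi)\le r_\delta+\kappa_\delta/2$ and $d_{\mathcal Y}(y,y')\le\delta$, then passing through points of $F_y$ and $F_{y'}$ gives
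$$d^H(\varphi(y),\varphi(y'))\le2\operatorname{Err}(\varphi)+\kappa_\delta\le6r_\delta. \tag{7.6}$$
We use this estimate when $d_{\mathcal Y}(y,y')$ is comparable to $\delta$.

*Part (i).* Choose finitely many points $y_i\in\mathcal M_2$ such that every point of $\mathcal M_2$ is within $\delta/4$ of one of them. Put
$$w_i(y)=\min\{1,\max\{0,\,2-4d_{\mathcal Y}(y,y_i)/\delta\}\},\qquad U_i=\{y\in\mathcal M_2: w_i(y)>0\}.$$
Then $\operatorname{diam}U_i\le\delta$ and $\max_iw_i(y)=1$ for all $y$. With the paths of Lemma 7.4, define
$$\varphi(y)=\Big\{\gamma_{ij}\big(\min\{2w_i(y)-1,\,2w_j(y)\}\big):\ w_i(y)\ge\tfrac12,\ w_j(y)>0\Big\}.$$
This set is finite and non-empty. The error bound follows from (7.5).

Suppose that $s:=4d_{\mathcal Y}(y,y')/\delta<1/2$. Write $w_i=w_i(y)$ and $w_i'=w_i(y')$, so that $|w_i-w'_i|\le s$. Let $z\in\varphi(y)$ be the point given by the pair $(i,j)$.

**Claim.** $\operatorname{dist}(z,\varphi(y'))\le4r_\delta s$.

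There are three cases.

(I) If $w_i'\ge\frac12$ and $w_j'>0$, then $(i,j)$ also contributes to $\varphi(y')$, and its parameter changes by at most $2s$.

(II) If $w_i'\ge\frac12$ and $w_j'=0$, then the parameter of $z$ is at most $2w_j\le2s$. Moreover, $z_i\in\varphi(y')$ through the pair $(i,i)$.

(III) If $w_i'<\frac12$, choose $l$ with $w_l'=1$. Since $w_i'\ge\frac12-s>0$, the point $z'=\gamma_{li}(2w_i')$ belongs to $\varphi(y')$. Then
$$d(z,z')\le d(z,z_i)+d(z_i,z')\le2r_\delta(2w_i-1)+2r_\delta(1-2w_i')\le4r_\delta s .$$

This proves the claim. By symmetry, (3.2) holds with $C=16$ when $d_{\mathcal Y}(y,y')<\delta/8$. For the remaining pairs, (7.6) gives $C=48$.

*Part (ii).* Let $T$ be the barycentric subdivision of a grid of cubes of diameter $\delta/2$ in $\mathbb R^m$. Colour each vertex of $T$ by the dimension of the cubical face of which it is the centre. The vertices of any simplex have distinct colours. We thus obtain a simplicial map $\chi\colon T\to\Delta^m$ that is injective on each simplex.

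Let $\eta=(\eta_v)_v$ be the barycentric coordinates of $T$. By periodicity and scaling, $\eta\colon\mathbb R^m\to\ell^1$ is $(\Lambda/\delta)$-Lipschitz, with $\Lambda$ depending only on $m$. The non-empty sets $U_v=\{y\in\mathcal M_2:\eta_v(y)>0\}$ cover $\mathcal M_2$ and have diameter at most $\delta$. Their nerve $K$ is a subcomplex of $T$, and $\eta$ maps $\mathcal M_2$ into $K$. Let $\gamma$ be given by Lemma 7.4.

Take $\rho$ from Theorem 3.6(i) with $N=m$, and let $L$ be its Lipschitz constant. For $t$ in a simplex $\sigma$ of $K$, set
$$\Phi(t)=\gamma\Big((\chi|_\sigma)^{-1}\big(\rho(\chi(t))\big)\Big),\qquad\text{and let }\varphi=\Phi\circ\eta. \tag{7.7}$$
Since $\rho$ respects faces, these definitions agree on common faces. Hence $\varphi$ is continuous and has at most $\nu(m)$ values. Each point of $\varphi(y)$ lies on a path $\gamma_{vv'}$ with $y\in U_v\cap U_{v'}$, so (7.5) gives the error bound.

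On each simplex of $K$, the map $\Phi$ is $2r_\delta L$-Lipschitz for the $\ell^1$ metric. Suppose that $|y-y'|<2\delta/\Lambda$, so that $s:=\|\eta(y)-\eta(y')\|_1<2$. The coordinatewise minimum of $\eta(y)$ and $\eta(y')$ has mass $1-s/2>0$. Its normalisation lies in the supporting simplices of both points, and is within $\ell^1$ distance $s$ of each. Therefore
$$d^H(\varphi(y),\varphi(y'))\le4r_\delta Ls\le4L\Lambda\,\frac{r_\delta}{\delta}\,|y-y'| .$$
Together with (7.6), this gives (3.2) with $C=\max\{4L\Lambda,3\Lambda\}$. ∎

### 7.4. Proof of Theorem 3.2

Parts (ii) and (iii) follow from Propositions 4.1 and 4.2, proved below. In (i) the lower bound is trivial. The case $k=\infty$ follows from Theorem 3.5(i) and Lemma 7.3.

Let $\dim\mathcal M_2\le m$ and $\delta>0$. Choose a cover by non-empty open sets $U_0,\dots,U_N$ of diameter at most $\delta$ whose nerve $K\subset\Delta^N$ has dimension at most $m$. A subordinate partition of unity gives a continuous map $\eta\colon\mathcal M_2\to K$. With $\rho$ from Theorem 3.6(i) and $\gamma$ from Lemma 7.4, put
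$$\varphi(y)=\gamma\big(\rho(\eta(y))\big).$$

This decoder is continuous and has at most $\nu(m)$ values. The set $\rho(\eta(y))$ lies in the 1-skeleton of the simplex spanned by $\{i:y\in U_i\}$. Hence (7.5) gives $\operatorname{Err}(\varphi)\le r_\delta+\kappa_\delta/2$. Let $\delta\to0$ and apply Lemma 7.3. ∎

### 7.5. Proof of Proposition 4.1

Put $h=a+b/2$, which is half the length of the circle. Let $z^*$ denote the antipode of $z$, so that $d(x,z)=h-d(x,z^*)$. Let $\ell_i$ be the length of $I_i$ and $q_i$ its midpoint. The feasible sets are
$$F_0=P,\qquad F_{t\omega^i}=\{x:d(x,q_i)=\ell_i/2-t\}\quad(0<t\le\ell_i/2).$$

The latter sets have diameter at most $b$ and radius at most $b/2\le a$. Since $a\le b\le h$, we have $\operatorname{diam}P=b$. Moreover,
$$\operatorname{rad}P=h-\max_z\operatorname{dist}(z^*,P)=h-b/2=a.$$
Thus $\kappa=b$ and $c_{\mathrm{opt}}=a$. Also $c_1\le\operatorname{diam}\mathcal X=h$.

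Suppose that $\varphi\colon\mathcal M_2\to\exp_\infty\mathcal X$ is continuous and $\operatorname{Err}(\varphi)<h$. Then $\psi(y)=\{z^*:z\in\varphi(y)\}$ is disjoint from $F_y$ for every $y$. In particular, $\psi(0)$ meets the interior of some arc $I_i$. The continuous function
$$g(t)=\operatorname{dist}\big(q_i,\psi(t\omega^i)\big)-(\ell_i/2-t),\qquad 0\le t\le\ell_i/2,$$
satisfies $g(0)<0\le g(\ell_i/2)$. It therefore vanishes at some $t>0$. As $\psi(t\omega^i)$ is compact, it meets $F_{t\omega^i}$, a contradiction. Hence $c_\infty\ge h$. ∎

### 7.6. Proof of Proposition 4.2 and Theorem 3.6(ii)

Let $\mathbb T$ be the unit circle. The lower bounds rest on a set-valued no-retraction theorem.

**Proposition 7.5.** *Let $j\ge 1$. There is no continuous map $u\colon\mathbb D^j\to\exp_{2j}(\mathbb T^j)$ such that*
$$\zeta\in u(y)\text{ and }|y_i|=1\quad\Longrightarrow\quad\zeta_i=y_i. \tag{7.8}$$

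*Proof.* Suppose that $u$ exists.

(a) *An equivariant map.* Let $\Sigma=\{(a,b)\in\mathbb C^2:\max\{|a|,|b|\}=1\}$. This is a 3-sphere on which $\mathbb T$ acts by scalar multiplication, and $\Sigma\to\Sigma/\mathbb T=S^2$ is the Hopf bundle.

For $p=((a_i,b_i))_{i=1}^j\in\Sigma^j$, put $y(p)=(\bar a_ib_i)_{i=1}^j\in\mathbb D^j$. For $\zeta\in u(y(p))$, put
$$h_i(p,\zeta)=\begin{cases}a_i\zeta_i&\text{if }|a_i|=1,\\ b_i&\text{if }|b_i|=1.\end{cases}$$
If both conditions hold, then $\zeta_i=\bar a_ib_i$ by (7.8), so the two formulas agree. Define
$$\Theta\colon\Sigma^j\to Z:=\exp_{2j}\mathbb T,\qquad\Theta(p)=\Big\{\prod_{i=1}^jh_i(p,\zeta):\zeta\in u(y(p))\Big\}.$$

Fixing one of the two formulas for each $i$ gives $2^j$ closed sets that cover $\Sigma^j$. The map $\Theta$ is continuous on each of them, hence continuous. For $\lambda\in\mathbb T^j$ we have $y(\lambda p)=y(p)$, and therefore
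$$\Theta(\lambda p)=\lambda_1\cdots\lambda_j\,\Theta(p). \tag{7.9}$$

(b) *A circle bundle over a low-dimensional space.* Let $\mathbb T$ act on $Z$ by rotation, and let $B=Z/\mathbb T$. Put $M=(2j)!$, and let $G$ be the group of $M$th roots of unity.

The stabiliser of $A\in Z$ acts freely on $A$, so its order divides $|A|$. It is thus contained in $G$. Consequently $\mathbb T/G$ acts freely on $Z/G$. A free action of a compact Lie group on a compact Hausdorff space is a principal bundle [10], so $Z/G\to B$ is a principal circle bundle. Let $\xi\in\check H^2(B;\mathbb Z)$ be its Euler class.

Give $B$ the quotient metric $\min_{\lambda}d^H(A,\lambda A')$. The map
$$\mathbb T^{2j-1}\to B,\qquad(t_1,\dots,t_{2j-1})\mapsto[\{1,t_1,\dots,t_{2j-1}\}],$$
is Lipschitz and onto. Hence $B$ has Hausdorff dimension at most $2j-1$. Covering dimension is at most Hausdorff dimension [16, Ch. VII], and the Čech cohomology of a compact metric space vanishes above its covering dimension [9, 16]. Thus $\xi^j=0$.

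(c) *The contradiction.* By (7.9), $\Theta$ induces a map $\bar\Theta\colon(S^2)^j\to B$. It also identifies the pullback of $Z/G\to B$ with the circle bundle associated to $\Sigma^j\to(S^2)^j$ by the character $\lambda\mapsto(\lambda_1\cdots\lambda_j)^M$. Therefore
$$\bar\Theta^*\xi=M(\alpha_1+\dots+\alpha_j),$$
where $\alpha_i$ is the Euler class of the $i$th Hopf bundle and generates $H^2$ of the $i$th sphere. It follows that
$$\bar\Theta^*(\xi^j)=M^j\,j!\;\alpha_1\cdots\alpha_j\ne0\quad\text{in }H^{2j}((S^2)^j;\mathbb Z)\cong\mathbb Z .$$
This contradicts (b). ∎

*Proof of Proposition 4.2.* Two points of the same feasible set differ by at most $2$ in each coordinate. Hence $\kappa\le\pi$ by (4.1). Note also that $(R\mathbb D)^j\subset\mathcal M_2$ and that each feasible set is a product over the coordinates.

Suppose that $\varphi\colon\mathcal M_2\to\exp_{2j}\mathcal X$ is continuous and $\operatorname{Err}(\varphi)<R$. For $y\in\mathbb D^j$, define $\hat y\in(R\mathbb D)^j$ and $t_i\in[0,1]$ by
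$$\hat y_i=\frac{R\,y_i}{\max\{|y_i|,1/2\}},\qquad t_i=\max\{0,2|y_i|-1\}.$$

Let $z\in\varphi(\hat y)$. If $t_i>0$, then $|\hat y_i|=R$, so some $x\in F_{\hat y}$ has $x_i=\hat y_i$. By (4.1) we get $|z_i-\hat y_i|<R$, which implies $\operatorname{Re}(z_i\bar y_i)>0$. Hence $(1-t_i)z_i+t_iy_i\ne0$. The same holds when $t_i=0$, because $|z_i|\ge1$. Thus
$$u(y)=\left\{\left(\frac{(1-t_i)z_i+t_iy_i}{|(1-t_i)z_i+t_iy_i|}\right)_{i=1}^j:\ z\in\varphi(\hat y)\right\}$$
defines a continuous map $\mathbb D^j\to\exp_{2j}(\mathbb T^j)$. If $|y_i|=1$, then $t_i=1$, so (7.8) holds. This contradicts Proposition 7.5. ∎

*Proof of Theorem 3.6(ii).* Suppose that such a map exists for some $k<\nu(m)$, and use it in place of $\rho$ in (7.7). For every problem with $\mathcal M_2\subset\mathbb R^m$ and every $\delta>0$, this gives a continuous decoder with at most $k$ values and error at most $r_\delta+\kappa_\delta/2$. By Lemma 7.3 and (1.2), $c_k\le3\kappa/2$. This contradicts Theorem 3.2(iii) with $R>3\pi/2$. ∎

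### 7.7. Proof of Proposition 4.3

By [13, §3.2], the value $c^{\mathrm a}_{\mathrm{opt}}$ is attained by a Borel map $\psi\colon\mathcal M_2\to\mathcal X$. Fix $x_0\in\mathcal M_1$. Replacing $\psi(y)$ by $x_0$ whenever $d(\psi(y),x_0)>2\operatorname{diam}\mathcal M_1$ does not increase the error, so we may assume that $\psi$ is bounded.

By the Heine–Borel property, $\psi$ is a uniform limit of Borel maps with finitely many values. Each such map has the form $\gamma\circ f$, where $\gamma\colon[0,1]\to\mathcal X$ is a path through these values and $f\colon\mathcal M_2\to[0,1]$ is Borel.

By the theorems of Lusin and Tietze [12], there are continuous maps $f_n\colon\mathcal M_2\to[0,1]$ with $(F_*\mu)(\{f_n\ne f\})\to0$. Since $\mathcal M_1$ and the image of $\gamma$ are bounded and $p<\infty$, the average error of $\gamma\circ f_n$ tends to that of $\gamma\circ f$. The latter can be made arbitrarily close to $c^{\mathrm a}_{\mathrm{opt}}$. ∎
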